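# On Exact Time Sharing and Composition of Networks under Linear Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Rai showed by examples that the set of characteristics over which a network is linearly solvable can grow or shrink with the message dimension. We determine how far such examples can be taken. For an acyclic network $\mathcal N$, let the throughput $\kappa_q(\mathcal N,n)$ be the largest number of symbols per source that a linear code over $\mathbb F_q$ delivers with $n$ symbols per edge. Given any two networks, we construct one whose throughput is exactly that of time sharing between them, and one whose throughput is exactly the composition of theirs. Both identities hold over every finite field and for every $n$. They have three consequences. (i) For every fixed $N$, we characterize the functions $(q,n)\mapsto\kappa_q(\mathcal N,n)$, $n\le N$, over all finite fields at once. (ii) For every fixed $c$, any network can be replaced by one with the same vector linear solvability, in which up to $c$ extra symbols per edge help only through padding. (iii) A ring can be a smaller alphabet than every usable field in all dimensions not divisible by a given $t\ge2$, but never in all dimensions greater than one. This answers a question of Das and Rai. All results concern linear codes, and the networks constructed are very large.

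## I. Introduction

Network coding lets the nodes of a network combine the symbols they receive [2]. In a $(k,n)$ linear solution, each source produces $k$ field symbols, each edge carries $n$, and all operations are linear. A $(d,d)$ solution is called $d$-dimensional, and a $(1,1)$ solution is called scalar. For multicast, scalar codes over any large enough field suffice [3].

For general demands, both the dimension and the field matter. The M-network [4] is linearly solvable exactly in even dimensions [5], and its generalizations force divisibility by any given integer [6]. Dougherty, Freiling and Zeger [7] settled the scalar case: the sets of finite fields over which networks have scalar solutions are the sets over which systems of integer polynomials have a common root.

Das and Rai [1] showed that the two parameters interact. They studied the set $P(\mathcal N,d)$ of characteristics admitting a $d$-dimensional solution. In their examples, this set grows from $d=1$ to $d=2$, grows or shrinks from $d=2$ to $d=3$, or is non-empty for $d=2,3$ and empty for $d=5$. They also found networks with a scalar solution over a ring of size 16 and over no small field, and asked whether rings keep this advantage in higher dimensions.

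For $k\ne n$, there are networks that reach a given rate only at a large block length [8], or only in prescribed characteristics [9]. Characteristic-dependent bounds on the linear capacity appear in [10]–[12]. These results control one ratio $k/n$, or the limiting rate. Controlling all pairs $(k,n)$ is harder, because spare symbols on an edge invalidate the usual arguments that coding matrices are invertible.

The closest work on operations between networks is Lovett's composition [13] and the lexicographic product of Blasiak, Kleinberg and Lubetzky [14]. Both amplify bounds on asymptotic linear rates. The idea of carrying the edges of one network through copies of another comes from this line of work; see also [15]. For graph colouring, an exact composition formula is due to Geller and Stahl [16]. Other operations with computable rate regions are studied in [17]. We know of no published operation on networks that gives an exact composition at every block length, or an exact choice between two arbitrary networks.

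### A. Notations

All fields are finite, $q$ is a prime power, and $\mathbb P$ is the set of primes. The *throughput* $\kappa_q(\mathcal N,n)$ is the largest $k\ge0$ for which $\mathcal N$ has a $(k,n)$ linear solution over $\mathbb F_q$. It is superadditive in $n$, since codes can be concatenated. The *linear capacity* is $\sup_n\kappa_q(\mathcal N,n)/n=\lim_n\kappa_q(\mathcal N,n)/n$.

A *root set* is the set of all $q$ such that a fixed finite system of integer polynomials has a common root in $\mathbb F_q$.

### B. Contributions

The disjoint union of two networks, used in [1], has the minimum of their throughputs. We construct a network that instead lets the code choose between them (Theorem 8):

$$\kappa_q(\mathcal A\vee\mathcal B,n)=\max_{n_1+n_2=n}\big[\kappa_q(\mathcal A,n_1)+\kappa_q(\mathcal B,n_2)\big].$$

The main work is the upper bound, since a code may mix the two kinds of traffic and divide each edge differently. The same theorem realizes the composition and the sum of two throughputs.

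We then show that, for $n$ up to any fixed bound, throughputs obey only three constraints (Theorem 12). They are bounded with root sets as level sets, codes can be concatenated, and a code over an extension field can be read over a subfield. This extends the characterization in [7] from scalar codes to all $(k,n)$ codes in the given range. The patterns of characteristics found in [1] are special cases (Corollary 13).

Theorem 10 protects the solvability pattern of an arbitrary network against any fixed number of extra symbols. Theorem 14 answers the question on rings.

### C. Organization of the paper

Section II fixes the model. Section III builds the constituent networks, and Section IV derives the main results. Section V lists open questions. Three proofs from Section III are in the appendices.

## II. Linear Network Coding

A *network* has a finite set of sources, a non-empty finite list of *links*, and a non-empty finite set of *demands*. Each link $e$ has an input set $\mathrm{In}(e)$ of sources and earlier links. A demand is a pair $(I,s)$, where $I$ is a set of sources and links and $s\notin I$ is a source. We say that $s$ is demanded from $I$. Every source is assumed to be demanded, since any other source can be set to zero and deleted.

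A *code* over $\mathbb F_q$ assigns a finite-dimensional space $X_s$ to each source and a subspace $V_e\subseteq\bigoplus_sX_s$ to each link. Here $V_e$ is the span of the linear forms that $e$ carries. Put $V_s=X_s$ and $V(I)=\sum_{z\in I}V_z$. We require $V_e\subseteq V(\mathrm{In}(e))$. The *yield* of a demand $(I,s)$ is $\dim(V(I)\cap X_s)$.

A *weak $(k,n)$ solution* is a code in which all links have dimension at most $n$ and all yields are at least $k$. It is a *$(k,n)$ solution* if, in addition, $\dim X_s=k$ for all $s$. Thus, in a weak solution, different demands may receive different parts of a larger source. Let $\omega_q(\mathcal N,n)$ be the largest $k$ admitting a weak $(k,n)$ solution. If there are $w$ links, projection onto $X_s$ shows that $\omega_q(\mathcal N,n)\le wn$.

We write $(k_1,\dots,k_r;n)$ when the sources, or types of sources, have separate values of $k$. If some links are marked, a solution *with marked size $\mu$* bounds those links by $\mu$ instead of $n$.

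This model is equivalent to the graph model of [1]. The edges of an acyclic graph form a list of links. Conversely, draw each link as an edge and each demand as a terminal, and bring each input to its destination along $w$ disjoint two-edge paths. These paths suffice because $k\le wn$ in every solution. Both translations preserve all throughputs.

**Lemma 1.**

(a) If every source has exactly one demand, a weak solution gives a solution with the same parameters.

(b) If $\mathcal N$ has $T$ demands, then $\kappa_q(\mathcal N,n)\le\omega_q(\mathcal N,n)\le\kappa_q(\mathcal N,n)+T$.

*Proof.* Suppose linear maps $\phi_s:X_s\to\mathbb F_q^k$ are surjective on $V(I)\cap X_s$ for every demand $(I,s)$. The image of the code under $\bigoplus_s\phi_s$ is then a solution with source dimension $k$, and no link dimension increases. This proves (a).

For (b), assume $k=\omega_q(\mathcal N,n)-T\ge1$. Take an optimal weak solution and choose the $\phi_s$ uniformly at random. Surjectivity fails for a given demand only if some non-zero functional on $\mathbb F_q^k$ vanishes on the image. This has probability less than $q^kq^{-(k+T)}\le2^{-T}$. Since $T2^{-T}<1$, suitable maps exist. ∎

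The same image construction turns a $(k,n)$ solution into a $(k',n)$ solution for every $k'\le k$.

Let $\mathcal B$ have sources $1,\dots,r$, and let $J_1,\dots,J_r$ be sets of existing sources and links. To add a *copy of $\mathcal B$ fed by $J_1,\dots,J_r$*, we add a duplicate of each link of $\mathcal B$, replacing source $i$ by $J_i$ in every input set. The same replacement turns each demand $(I,i)$ of $\mathcal B$ into a set $O$, called an *output for $i$*. Outputs are not themselves demands.

**Lemma 2.** Put $Y_i=V(J_i)$.

(a) Suppose $\mathcal B$ has a $(\mu_1,\dots,\mu_r;n)$ solution, and $Z_i\subseteq Y_i$ has dimension at most $\mu_i$. Then the links of the copy can be given spaces of dimension at most $n$ so that $Z_i\subseteq V(O)$ for every output $O$ for $i$.

(b) Suppose the $Y_i$ are independent and the links of the copy have dimension at most $n$. Suppose $\mathcal B$ has no weak $(\nu_1,\dots,\nu_r;n)$ solution, where $\nu_i=\infty$ is allowed. Then $\dim(V(O)\cap Y_i)<\nu_i$ for some $i$ and some output $O$ for $i$.

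*Proof.* For (a), map the $i$-th source space of the solution onto $Z_i$ and take the images of its link spaces. For (b), the spaces on the copy form a code for $\mathcal B$ with source spaces $Y_i$. ∎

## III. Constituent Networks

### A. Elementary networks

The network $\mathcal L_b$ has $b$ sources, all of which enter one link and are demanded from it. Its throughput is $\lfloor n/b\rfloor$. It has a $(\mu_1,\dots,\mu_b;n)$ solution, weak or not, exactly when $\sum_i\mu_i\le n$.

The network $\mathcal W_a$ has one source, which enters $a$ links and is demanded from the set of these links. Its throughput is $an$.

### B. Char-$m$ and non-Char-$m$ networks

We use the following results of Connelly and Zeger [10], [11], in the form collected in [12, Section 4].

**Lemma 3.** Let $m\ge2$. The Char-$m$ network has a scalar solution over every field whose characteristic divides $m$. Over every other field, its linear capacity is at most $\frac{2m+2}{2m+3}$.

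The non-Char-$m$ network has a scalar solution over every field whose characteristic does not divide $m$. Over every other field, its linear capacity is at most $\frac{2m+1}{2m+2}$.

### C. The equation network

The next lemma is a version of the von Staudt construction; compare [7], [18].

**Lemma 4.** Let $\Phi$ be a finite system of polynomial equations with integer coefficients in non-commuting variables. There is a network $\mathcal E_\Phi$ with $\kappa_q(\mathcal E_\Phi,n)\le n$ that has a $d$-dimensional solution over $\mathbb F_q$ exactly when $\Phi$ has a solution in $d\times d$ matrices over $\mathbb F_q$.

Appendix A contains a proof.

### D. The substitution network

Let $\mathcal B$ have sources $1,\dots,r$. For each $i$, let $\mathcal A_i$ be a network whose last $m_i\ge1$ links are marked. We shall carry the marked links through copies of $\mathcal B$.

We first build structures $\mathcal C(\ell)$ of sources and links. Here $\ell=(\ell_1,\dots,\ell_r)$ satisfies $0\le\ell_i\le m_i$ and has at most one zero entry. The recursion is modelled on the Erdős–Szekeres proof of Ramsey's theorem [19].

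Each structure comes with a set of *threads*. A thread $\theta$ of type $i$ assigns a set $\theta(z)$ of sources and links of $\mathcal C(\ell)$ to each source of $\mathcal A_i$, each unmarked link, and each of the first $\ell_i$ marked links. Write $\theta(I)=\bigcup_{z\in I}\theta(z)$.

If $\ell_i=0$, then $\mathcal C(\ell)$ is a duplicate of the sources and unmarked links of $\mathcal A_i$. These sources have *type $i$*. There is one thread, of type $i$, which sends each $z$ to its duplicate.

If all entries of $\ell$ are positive, proceed as follows.

1. For each $i$, take a fresh duplicate of $\mathcal C(\ell_1,\dots,\ell_i-1,\dots,\ell_r)$, called *part $i$*. Retain its threads of types other than $i$.
2. Let $e_i$ be the $\ell_i$-th marked link of $\mathcal A_i$. For every tuple $(\theta_1,\dots,\theta_r)$, with $\theta_i$ a thread of type $i$ in part $i$, add a copy of $\mathcal B$ fed by the sets $\theta_i(\mathrm{In}(e_i))$.
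3. For every $i$ and every output $O$ for $i$ of this copy, create a thread that extends $\theta_i$ by $e_i\mapsto O$.

The network $\mathcal B\langle\mathcal A_1,\dots,\mathcal A_r\rangle$ is $\mathcal C(m_1,\dots,m_r)$ with the following demands. For each thread $\theta$ of type $i$ and each demand $(I,s)$ of $\mathcal A_i$, the source $\theta(s)$ is demanded from $\theta(I)$.

By induction, threads of every type exist when $\ell$ is positive, and every thread of a part is retained or extended. Hence all source types occur and every source is demanded. An output for $i$ contains nothing from part $i$, so $\theta(s)\notin\theta(I)$.

**Lemma 5.** Let $\mathcal C=\mathcal B\langle\mathcal A_1,\dots,\mathcal A_r\rangle$. Fix a field and integers $k_1,\dots,k_r,n\ge0$. Consider the condition

$(*)$ There are $\mu_1,\dots,\mu_r\ge0$ such that $\mathcal B$ has a $(\mu_1,\dots,\mu_r;n)$ solution and each $\mathcal A_i$ has a $(k_i,n)$ solution with marked size $\mu_i$.

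(a) If $(*)$ holds, then $\mathcal C$ has a $(k_1,\dots,k_r;n)$ solution.

(b) If $\mathcal C$ has a weak $(k_1,\dots,k_r;n)$ solution, then $(*)$ holds with weak solutions.

Appendix B contains the proof. If all $\mathcal A_i$ coincide and all $k_i$ are equal, the $\mu_i$ in (b) may be replaced by their minimum.

*Intuition.* If $\mathcal B$ cannot give every $\mathcal A_i$ the link size it needs, then each copy of $\mathcal B$ underserves one of its inputs. The recursion finds a thread that is underserved on all of its marked links.

### E. The splitting network

Let $\mathcal D$ have $r_1\ge1$ sources of type 1 and $r_2\ge1$ sources of type 2. Start with $r_1+r_2$ disjoint copies of $\mathcal D$, each fed by its own new sources. Call these the *first copies*. Their sources inherit the types.

A *selection* assigns to each source $\sigma$ of $\mathcal D$ a source $s_\sigma$ of the opposite type in a first copy, together with an output $O_\sigma$ for $s_\sigma$. Different $\sigma$ must use different first copies.

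For every selection, add a *second copy* of $\mathcal D$ fed by the sets $\{s_\sigma\}$. For each $\sigma$ and each output $O'$ for $\sigma$ of this copy, demand $s_\sigma$ from $O_\sigma\cup O'$. Call the resulting network $\mathcal S(\mathcal D)$.

**Lemma 6.** Over every field:

(a) If $\mathcal D$ has a $(k_1,k_2;n)$ solution, then $\mathcal S(\mathcal D)$ has a $(k_1+k_2,n)$ solution.

(b) If $\mathcal S(\mathcal D)$ has a weak $(k,n)$ solution, then $\mathcal D$ has a weak $(k_1,k_2;n)$ solution with $k_1+k_2\ge k$.

Appendix C contains the proof.

### F. Tight networks

The converse parts of Lemmas 5 and 6 give only weak solutions. The next lemma closes this gap over all fields simultaneously. Call a network *tight* if its functions $\kappa_q$ and $\omega_q$ coincide for every $q$.

**Lemma 7.** For every network $\mathcal N$, there is a tight network with the same throughput as $\mathcal N$ for all $q$ and $n$.

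*Proof.* If every source has one demand, use Lemma 1(a). Otherwise, apply the following step of Dougherty and Zeger [20] until every source has one demand. Given two demands $(I,x)$ and $(I',x)$, add a source $z$ and append a marked link $e$ with inputs $I\cup\{z\}$. Replace the two demands by

$$(\{e,z\},x)\qquad\text{and}\qquad(I'\cup\{e\},z).$$

Call the result $\mathcal N'$. We claim:

1. A $(k,n)$ solution of $\mathcal N'$ with marked size $\mu$ requires $k\le\mu$.
2. Such a solution exists with $\mu=k$ exactly when $\mathcal N$ has a $(k,n)$ solution.

The last step imposes $X_x\subseteq V_e+X_z$, which proves the first claim.

For the second, consider one step. If the old demands hold, let $e$ carry $x+z$. Conversely, suppose the new demands hold and $\dim V_e\le k$. Then $V_e+X_z=X_x\oplus X_z$, so $V_e=\{\xi+\phi(\xi):\xi\in X_x\}$ for a linear map $\phi:X_x\to X_z$. Both $V(I)$ and $V(I')$ lie in the span of the old sources. Projection along $X_z$ gives $X_x\subseteq V(I)$. The inclusion $X_z\subseteq V_e+V(I')$ shows that $\phi$ maps $X_x\cap V(I')$ onto $X_z$. Comparing dimensions gives $X_x\subseteq V(I')$. Undoing the steps in reverse order proves the claim.

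Now put $\mathcal N_0=\mathcal N$ and $\mathcal N_{j+1}=\mathcal N_j\langle\mathcal N',\dots,\mathcal N'\rangle$. Fix $q,n$, and write $\kappa=\kappa_q(\mathcal N,n)$ and $\omega_j=\omega_q(\mathcal N_j,n)$. By Lemma 5(a) and the second claim, every $\mathcal N_j$ has a $(\kappa,n)$ solution.

By Lemmas 5(b) and 1(a), $\mathcal N'$ has an $(\omega_{j+1},n)$ solution with some marked size $\mu\le\omega_j$. The two claims give $\omega_{j+1}\le\mu$, with equality only if $\omega_{j+1}\le\kappa$. Therefore

$$\omega_{j+1}\le\max(\kappa,\omega_j-1).$$

If $\mathcal N$ has $T$ demands, then $\omega_0\le\kappa+T$ by Lemma 1(b), and so $\omega_T\le\kappa$. Since $T$ does not depend on $q$ or $n$, the network $\mathcal N_T$ has the required properties. ∎

## IV. Main Results

**Theorem 8.** For any networks $\mathcal A$ and $\mathcal B$, there are networks $\mathcal A\vee\mathcal B$, $\mathcal A\circ\mathcal B$ and $\mathcal A+\mathcal B$ such that, for all $q$ and all $n\ge0$,

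$$\kappa_q(\mathcal A\vee\mathcal B,n)=\max_{n_1+n_2=n}\big[\kappa_q(\mathcal A,n_1)+\kappa_q(\mathcal B,n_2)\big],\tag{1}$$

$$\kappa_q(\mathcal A\circ\mathcal B,n)=\kappa_q\big(\mathcal A,\kappa_q(\mathcal B,n)\big),\tag{2}$$

$$\kappa_q(\mathcal A+\mathcal B,n)=\kappa_q(\mathcal A,n)+\kappa_q(\mathcal B,n).\tag{3}$$

*Proof.* By Lemma 7, we may assume that both networks are tight. In the substitutions below, all links of the networks in angle brackets are marked.

For (1), let $\mathcal D=\mathcal L_2\langle\mathcal A,\mathcal B\rangle$. By Lemma 5 and tightness, $\mathcal D$ has a $(k_1,k_2;n)$ solution, weak or not, exactly when

$$k_1\le\kappa_q(\mathcal A,n_1)\quad\text{and}\quad k_2\le\kappa_q(\mathcal B,n_2)$$

for some $n_1+n_2\le n$. Lemma 6 shows that $\mathcal S(\mathcal D)$ satisfies (1).

For (2), take $\mathcal B\langle\mathcal A,\dots,\mathcal A\rangle$. Lemma 5(a), with all $\mu_i=\kappa_q(\mathcal B,n)$, gives the lower bound. Given a $(k,n)$ solution, Lemma 5(b) provides $\mu\le\omega_q(\mathcal B,n)$ with $k\le\omega_q(\mathcal A,\mu)$. Tightness gives the upper bound.

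For (3), apply Lemma 6 to the disjoint union of $\mathcal A$ and $\mathcal B$, giving their sources types 1 and 2 respectively. ∎

Dividing by $n$ and taking limits gives the following.

**Corollary 9.** Over every field, the linear capacities of these three networks are the maximum, the product and the sum of those of $\mathcal A$ and $\mathcal B$.

*Remark 1.* The network $\mathcal N_1$ of [1] has the same sets $P(\cdot,d)$ as the time sharing of the M-network with a Char-$m$ network. Equation (1) provides such a combination for every pair of networks and at every rate.

A $d$-dimensional solution can be padded to a $(k,n)$ solution whenever $k\le d\le n$. For bounded $n-k$, this can be made the only possibility.

**Theorem 10.** For every network $\mathcal N$ and integer $c\ge0$, there is a network $\mathcal N^{(c)}$ with the following property. For all $q$ and all $k,n\ge1$ with $n\le k+c$, it has a $(k,n)$ solution over $\mathbb F_q$ exactly when $\mathcal N$ has a $d$-dimensional solution over $\mathbb F_q$ for some $d$ with $k\le d\le n$.

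*Proof.* The disjoint union of $\mathcal N$ and $\mathcal L_1$ has throughput $g(n)=\min(n,\kappa_q(\mathcal N,n))$. This function is non-decreasing, and its positive fixed points are the dimensions in which $\mathcal N$ is solvable. By (2), there is a network $\mathcal N^{(c)}$ whose throughput is the iterate $g^{c+1}$ for every $q$.

If $g(d)=d$ and $k\le d\le n$, then $g^{c+1}(n)\ge d\ge k$. Conversely, suppose $g^{c+1}(n)\ge k$. The $c+2$ integers $n\ge g(n)\ge\dots\ge g^{c+1}(n)$ lie in $[k,k+c]$. Two consecutive ones are equal, which gives a fixed point in $[k,n]$. ∎

*Remark 2.* A bound on $n-k$ is necessary. If a network with $r$ sources has any solution with $k\ge1$, it has a $(1,r)$ solution over every field: each link forwards all sources that reach it.

We next construct a network that has prescribed solutions and, at every block length, only the throughput that these force. For a root set $Q$, let $\Sigma_q(Q)$ be the additive monoid, including 0, generated by the integers $m\ge1$ with $q^m\in Q$.

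**Theorem 11.** Let $Q_1,\dots,Q_s$ be non-empty root sets, where $s\ge0$, and let $a_i,b_i$ and $C$ be positive integers. There is a network $\mathcal F$ such that, for all $q$ and $n$,

$$\kappa_q(\mathcal F,n)=\max\Big\{d_0+\sum_ia_id_i\ :\ d_0\in\mathbb Z_{\ge0},\ d_i\in\Sigma_q(Q_i),\ Cd_0+\sum_ib_id_i\le n\Big\}.\tag{4}$$

*Proof.* Fix one triple $(Q,a,b)$. Let $\Phi$ consist of equations defining $Q$, together with equations making the variables commute.

The system $\Phi$ has a solution in $d\times d$ matrices over $\mathbb F_q$ exactly when $d\in\Sigma_q(Q)$. Indeed, a root in $\mathbb F_{q^m}$ acts on $\mathbb F_{q^m}$ by commuting $m\times m$ matrices, and we may take direct sums. Conversely, a matrix solution is a module over the commutative $\mathbb F_q$-algebra defined by $\Phi$. Each composition factor is a residue field $\mathbb F_{q^m}$ of this algebra, and so contains a root.

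Let $P$ be the set of characteristics occurring in $Q$. If the polynomials have no common root in $\overline{\mathbb Q}$, their ideal over $\mathbb Z$ contains a non-zero integer, and $P$ is finite. Otherwise they have a root in a number field. For all but finitely many primes, this root reduces to a root in a residue field of bounded degree. Thus $P$ is finite or cofinite. In both cases there is a $D$ such that $\Sigma_q(Q)$ contains a positive integer at most $D$ whenever the characteristic lies in $P$.

If $P=\mathbb P$, let $\mathcal G=\mathcal E_\Phi$. Otherwise, let $\mathcal G$ be the disjoint union of $\mathcal E_\Phi$ and a network from Lemma 3 that is scalar solvable exactly in the characteristics in $P$. Write $g=\kappa_q(\mathcal G,\cdot)$, so that $g(n)\le n$.

Suppose the characteristic lies in $P$. The fixed points of $g$ form $\Sigma_q(Q)$, and the largest fixed point $d\le n$ satisfies $n-d<D$. The iterates of $n$ never fall below $d$, and they decrease strictly until they reach it. Hence $g^j(n)=d$ for $j\ge D$.

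In the other characteristics, $g(n)\le\gamma n$ for a constant $\gamma<1$ independent of $q$. Choose $j\ge D$ with $a\gamma^j\le1/C$. By (2), composing $\mathcal W_a$, then $j$ copies of $\mathcal G$, then $\mathcal L_b$ gives a network $\mathcal H$ with throughput $a\,g^j(\lfloor n/b\rfloor)$. This equals

$$a\max\{d\in\Sigma_q(Q):bd\le n\}$$

when the characteristic is in $P$. Otherwise it is at most $\lfloor n/C\rfloor$, and $\Sigma_q(Q)=\{0\}$.

Construct such a network $\mathcal H_i$ for every triple, and put $\mathcal F=\mathcal L_C\vee\mathcal H_1\vee\dots\vee\mathcal H_s$. In (1), a share of $n$ given to an $\mathcal H_i$ with $\Sigma_q(Q_i)=\{0\}$ can be moved to $\mathcal L_C$ without loss. This proves (4). ∎

**Theorem 12.** Fix $N\ge1$. Let $h(q,n)$ be a non-negative integer for each prime power $q$ and each $1\le n\le N$. There is a network with $\kappa_q(\mathcal N,n)=h(q,n)$ for all these $q,n$ if and only if:

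- **(R1)** $h$ is bounded, and each set $\{q:h(q,n)\ge k\}$ is a root set;
- **(R2)** $h(q,n_1+n_2)\ge h(q,n_1)+h(q,n_2)$ whenever $n_1+n_2\le N$;
- **(R3)** $h(q,mn)\ge m\,h(q^m,n)$ whenever $mn\le N$.

*Proof.* A network with $w$ links has throughput at most $wN$ in this range. The existence of a $(k,n)$ solution is a system of integer polynomial equations in the entries of the coding and decoding matrices. This gives (R1). Concatenation gives (R2), and viewing $\mathbb F_{q^m}$ as $\mathbb F_q^m$ gives (R3).

Conversely, apply Theorem 11 with $C=N+1$. Use the triples $(Q_{a,b},a,b)$ with $a\ge1$ and $b\le N$ for which $Q_{a,b}=\{q:h(q,b)\ge a\}$ is non-empty. There are finitely many by (R1).

Let $n\le N$. If $a=h(q,n)\ge1$, then $1\in\Sigma_q(Q_{a,n})$. Hence $\kappa_q(\mathcal F,n)\ge h(q,n)$.

For the reverse inequality, note that $d_0=0$ in (4). Expanding each $d_i$ into generators writes the maximum as $\sum_jm_ja_j$, where $h(q^{m_j},b_j)\ge a_j$ and $\sum_jm_jb_j\le n$. By (R3), (R2) and non-negativity,

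$$\sum_jm_ja_j\le\sum_jh(q,m_jb_j)\le h(q,n).\qquad∎$$

**Corollary 13.** Fix $N$, and let $h(p,n)$ be non-negative integers for primes $p$ and $1\le n\le N$. There is a network with throughput $h(p,n)$ over every field of characteristic $p$, for all these $p,n$, if and only if the functions $h(p,\cdot)$ are superadditive and all but finitely many of them coincide.

Moreover, sets of primes $P_1,\dots,P_N$ occur as $P(\mathcal N,1),\dots,P(\mathcal N,N)$ if and only if each is finite or cofinite and $P_i\cap P_j\subseteq P_{i+j}$ for $i+j\le N$.

*Proof.* We saw that the characteristics of a root set form a finite or cofinite set. Also, two codes of equal characteristic can be concatenated over a common extension field. Together with Theorem 12, this gives necessity in both statements.

For sufficiency, put $h(p^m,n)=h(p,n)$. The equations $M=0$ and $Mx=1$, for positive integers $M$, define every finite or cofinite set of characteristics. Thus (R1) holds, and (R3) follows from (R2). For the second statement, let $h(p,n)$ be the largest $d\le n$ with $p\in P_d$, or 0 if there is none. ∎

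*Remark 3.* Choose distinct primes $p_1,\dots,p_N$ and an integer $K\ge2$. Put $h(p_j,n)=(KN)^j\lfloor n/j\rfloor$, and $h(p,n)=0$ for the other primes. In the resulting network, characteristic $p_j$ delivers at least $K$ times as much as every other characteristic at edge dimension $j$, for each $j\le N$.

Finally, we turn to the question on rings in [1]. Rings are finite, non-zero and unital. A $d$-dimensional solution over a ring $R$ uses $d\times d$ coding matrices over $R$. Part (a) below extends the case $t=2$ in [1], and part (b) uses the reduction to simple rings from [21].

**Theorem 14.**

(a) For every $t\ge2$ and odd prime $p$, there is a network that is solvable in every dimension over $\mathbb F_p$ and over the ring $M_t(\mathbb F_2)$ of size $2^{t^2}$. In dimensions not divisible by $t$, every field over which it is solvable has characteristic $p$.

(b) If a network is solvable in some dimension over some ring, there is a $d_0$ such that, in every dimension divisible by $d_0$, a smallest ring admitting a solution can be taken to be a field.

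*Proof.* (a) Let $\Phi$ consist of $2=0$ and the matrix-unit equations $E_{ij}E_{kl}=\delta_{jk}E_{il}$ and $\sum_iE_{ii}=1$, with indices from 1 to $t$. It has a $d\times d$ solution exactly when the characteristic is 2 and $t\mid d$. Let $\Psi$ be the equation $p=0$.

Both $\mathcal E_\Phi$ and $\mathcal E_\Psi$ have throughput at most $n$. By (1), $\mathcal E_\Phi\vee\mathcal E_\Psi$ therefore has a $d$-dimensional solution exactly in characteristic $p$, and in characteristic 2 when $t\mid d$. The matrices of a $td$-dimensional binary solution form a $d$-dimensional solution over $M_t(\mathbb F_2)$.

(b) Reduce a $d$-dimensional solution over $R$ modulo a maximal two-sided ideal. The quotient is $M_t(\mathbb F_q)$ for some $t$ and some $q\le|R|$, so we obtain a $td$-dimensional solution over $\mathbb F_q$. Let $\mathbb F_{q_0}$ be the smallest field admitting a solution in any dimension, say $d_0$. Every ring admitting a solution has at least $q_0$ elements, and $\mathbb F_{q_0}$ admits one in every multiple of $d_0$. ∎

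## V. Conclusion

Linear throughputs of acyclic networks are closed under time sharing, composition and addition, exactly and over all finite fields at once. For bounded edge dimension, conditions (R1)–(R3) are therefore the only restrictions on the interaction between field and dimension.

The substitution network branches over all tuples of threads, and Lemma 7 iterates it, so our networks are very large. We do not know whether exact time sharing is possible with a network of polynomial size. Our upper bounds use linear projections, and we do not know whether Theorem 8 has an analogue for non-linear codes.

## Appendix A: Proof of Lemma 4

Take sources $x_0,\dots,x_3$. A *row* $\rho$ consists of a new source $y_\rho$ and a link $e_\rho$ with inputs $y_\rho,x_0,\dots,x_3$. Demand each of $y_\rho$ and $x_0$ from $e_\rho$ and the other four inputs. For one distinguished row $\sigma$, make the same demands for $x_1,x_2,x_3$. These demands force $k\le n$.

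For $k=n=d$, they say that the corresponding coefficient matrices are invertible. After changes of basis, $e_\rho$ carries

$$y_\rho+\sum_{i=0}^3\rho_ix_i,\qquad\text{with }\rho_0=1\text{ and }\sigma_0=\dots=\sigma_3=1.$$

Here 1 denotes the identity matrix.

Given a row $\rho$, a set $R$ of other rows, and $J\subseteq\{0,1,2,3\}$, we may add a *test*. It demands $y_\rho$ from $e_\rho$, all $e_\tau$ and $y_\tau$ with $\tau\in R$, and all $x_i$ with $i\notin J$. Comparing coefficients, the test holds exactly when there are matrices $C_\tau$ with

$$\rho_i=\sum_{\tau\in R}C_\tau\tau_i\qquad(i\in J).$$

In particular, the following tests are available.

- $R=\emptyset$ and $J=\{i\}$ impose $\rho_i=0$.
- $R=\{\sigma\}$ and $J=\{i,j\}$ impose $\rho_i=\rho_j$. For $j=0$, this is $\rho_i=1$.
- $R=\{\tau\}$ and $J=\{0,i\}$ impose $\rho_i=\tau_i$.

With an auxiliary row, we can thus equate any two entries.

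Now take three rows whose entries in columns 1, 2, 3 are $(A,1,E)$, $(1,0,B)$ and $(0,1,D)$. Testing the first against the other two, with $J=\{1,2,3\}$, imposes exactly $E=AB+D$.

Move negative terms across each equation of $\Phi$. Both sides are then built from 0, 1 and the variables by the operation $(A,B,D)\mapsto AB+D$. Give each variable and intermediate value an entry in a new row, and add the corresponding tests. The tests can all be satisfied exactly when $\Phi$ has a matrix solution. ∎

## Appendix B: Proof of Lemma 5

For a thread $\theta$ of type $i$, let $X_\theta$ be the sum of the spaces of the sources $\theta(s)$, as $s$ ranges over the sources of $\mathcal A_i$.

(a) Fix the solutions in $(*)$. Give every duplicate of the sources and unmarked links of $\mathcal A_i$ the spaces from its solution. We maintain the following property: $V(\theta(z))$ contains the duplicate, inside $X_\theta$, of the space that this solution assigns to $z$.

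When a copy of $\mathcal B$ is added, the duplicate $Z_i$ of the space of $e_i$ lies in $V(\theta_i(\mathrm{In}(e_i)))$ and has dimension at most $\mu_i$. Lemma 2(a) preserves the property for all new threads. At the end, all demands hold.

(b) Fix a weak solution of $\mathcal C$. Let $\nu_i$ be the least marked size for which $\mathcal A_i$ has a weak $(k_i,n)$ solution, or $\infty$ if there is none. If $\mathcal B$ has a weak $(\nu_1,\dots,\nu_r;n)$ solution, then all $\nu_i$ are finite, because every source of $\mathcal B$ is demanded. In that case we are done. Suppose it has none.

Consider an occurrence of $\mathcal C(\ell)$ in the construction. All its link spaces lie in the sum $X$ of its source spaces. Call a thread $\theta$ of type $i$ *thin* if there is a linear projection $\pi$ of $X$ onto $X_\theta$ such that

$$\pi V(\theta(e))\subseteq\pi V(\theta(\mathrm{In}(e))),\qquad\dim\pi V(\theta(e))<\nu_i\tag{5}$$

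for every marked link $e$ on which $\theta$ is defined. We prove by induction that every occurrence has a thin thread.

If $\ell$ has a zero entry, take $\pi$ to be the identity. Otherwise, write $X=X^{(1)}\oplus\dots\oplus X^{(r)}$ according to the parts. Choose a thin thread $\theta_i$ in part $i$, with projection $\pi_i$. If some $\theta_i$ has type other than $i$, it is retained, and extending $\pi_i$ by zero shows that it remains thin.

Assume now that each $\theta_i$ has type $i$, and consider the copy of $\mathcal B$ added for this tuple. Its input spaces

$$Y_i=V(\theta_i(\mathrm{In}(e_i)))\subseteq X^{(i)}$$

are independent. Lemma 2(b) gives an index $i$ and an output $O$ for $i$ such that $W=V(O)$ satisfies $\dim(W\cap Y_i)<\nu_i$. Since $W\subseteq\bigoplus_jY_j$, we have $W\cap X^{(i)}=W\cap Y_i$.

A complement of this intersection in $W$ meets $X^{(i)}$ trivially. Hence there is a projection $\lambda$ of $X$ onto $X^{(i)}$ that kills the complement, and then $\lambda W=W\cap Y_i$. Put $\pi=\pi_i\lambda$. It agrees with $\pi_i$ on $X^{(i)}$, so the earlier instances of (5) persist. Moreover,

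$$\pi W=\pi_i(W\cap Y_i)\subseteq\pi Y_i,\qquad\dim\pi W<\nu_i.$$

The thread extending $\theta_i$ by $e_i\mapsto O$ is therefore thin. This completes the induction.

Take a thin thread $\theta$ of the final structure, say of type $i$. By (5), the spaces $\pi V(\theta(z))$ form a code for $\mathcal A_i$ with all marked links of dimension less than $\nu_i$. Sources and unmarked links are unchanged. Since $\pi$ fixes $X_\theta$ pointwise, every yield is still at least $k_i$. As $\mathcal A_i$ has at least one marked link, this contradicts the definition of $\nu_i$. ∎

## Appendix C: Proof of Lemma 6

(a) Split every source space into a first part of dimension $k_1$ and a second part of dimension $k_2$. Whenever a source feeds a position of type $j$ in a copy of $\mathcal D$, send its $j$-th part, using Lemma 2(a). Each demand joins outputs of opposite types, and so receives both parts.

(b) Fix a weak $(k,n)$ solution of $\mathcal S(\mathcal D)$. Define the yield of an output $O$ belonging to a source $s$ as $\dim(V(O)\cap X_s)$. For a first copy $M$, let $a_M$ and $b_M$ be the least yields of its outputs of types 1 and 2. This copy is a weak $(a_M,b_M;n)$ solution of $\mathcal D$. We may therefore assume that $a_M+b_M\le k-1$ for every $M$.

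Order the first copies by increasing $a_M$. Call the first $r_2$ *low* and the other $r_1$ *high*. Let $a$ be the largest value of $a_M$ among the low copies. Then:

- every low copy has a type-1 output of yield at most $a$;
- every high copy has a type-2 output of yield at most $k-1-a$.

Form a selection by assigning these outputs of the low copies to the type-2 sources of $\mathcal D$, and those of the high copies to the type-1 sources.

Consider the second copy for this selection. Fix $\sigma$, put $s=s_\sigma$, and let $O'$ be any output for $\sigma$. Let $X_M$ be the sum of the source spaces of the first copy containing $s$. Then $V(O_\sigma)\subseteq X_M$. The space $V(O')$ lies in the sum of the selected source spaces, and that sum meets $X_M$ exactly in $X_s$.

Suppose $x=v+v'\in X_s$ with $v\in V(O_\sigma)$ and $v'\in V(O')$. Then $v'=x-v\in X_M$, so $v'\in X_s$ and $v\in X_s$. Therefore

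$$k\le\dim\big(V(O_\sigma\cup O')\cap X_s\big)\le\dim\big(V(O_\sigma)\cap X_s\big)+\dim\big(V(O')\cap X_s\big).$$

In the second copy, all type-1 yields are thus at least $a+1$, and all type-2 yields are at least $k-a$. It is fed by distinct sources, so it is a weak $(a+1,k-a;n)$ solution of $\mathcal D$. ∎
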